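\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Rad}{\mathcal R}
\newcommand{\Prof}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tv}{var}
\DeclareMathOperator{\vol}{vol}
\newcommand{\proofstep}[2]{\par\smallskip\noindent\textbf{Step #1: #2.}\enspace\ignorespaces}

\begin{document}
\title{Path-by-Path Regret for Age-of-Information Scheduling under Non-Stationary Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Age-of-Information (AoI) scheduling of $M$ sources over source-specific channels. The success probabilities are unknown, lie in a fixed interval $[p,P]\subset(0,1)$, and follow a path with total variation at most $V_T$ over $T$ slots. The known guarantee against the finite-horizon oracle charges every path $V_T^{1/3}T^{2/3}$. We bound the regret near each individual path from both sides by one number $\Gamma$: the curvature of the optimal stationary AoI, summed over the $N=O(1+V_T^{2/3}T^{1/3})$ nearly stationary blocks of the path. A scheduler that knows neither the path nor $V_T$ has regret $\widetilde O(M^3\Gamma+M^7N)$. If the path stays away from $p$ and $P$, every scheduler has regret $\widetilde\Omega(\Gamma)-\widetilde O(M^4N)$ on some path that is statistically close to it on each block. We then prove that $\Gamma$ is small for most translates of any path. If each channel receives an independent time-invariant offset, uniform on $[-\sigma,\sigma]$, and $1\le V_T\le T$, the expected regret is $\widetilde O(M^7\min\{V_T^{1/3}T^{2/3},V_T^{2/3}T^{1/3}/\sigma\})$. This is optimal up to logarithmic factors for fixed $M$, small $\sigma$, and $V_T=\Theta(T^\alpha)$ with $0<\alpha<1$. The main tool is a second-order bound for certainty equivalence in affinely parametrized Markov decision processes with bounded bias span and Fisher information. It needs no action gap or mixing time. The scheduler plans exactly, so its running time is exponential in $M$.
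\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{monitor} that collects updates from several sensors over a shared wireless medium must decide in every slot which sensor to poll. The AoI of a sensor is the age of the freshest update that the monitor holds from it~\cite{kaul}. A good schedule weighs these ages against the reliability of each link. The reliabilities are seldom known, and they change as terminals and obstacles move.

Wang, Zhang, Cheng, and Zhao~\cite{wang} formulated this task as regret minimization under a variation budget $V_T$. In their coupled model, each source has its own channel, and the benchmark is the optimal policy that knows all present and future service rates. They proved regret $\widetilde O(V_T^{1/3}T^{2/3})$, with a factor exponential in $M$, for a scheduler that is given $V_T$. They left the lower bound open. Their rate is that of a drifting bandit, and it is the same for all paths with the same budget. It therefore does not say which drift makes freshness expensive, or whether such drift is common.

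We answer both questions through the function $\lambda^\star(\nu)$, the optimal long-run sum-AoI under constant service rates $\nu$. Where $\lambda^\star$ has a corner, two schedules are tied, and an estimation error $\varepsilon$ costs order $\varepsilon$ per slot. Where its curvature is bounded, the same error costs order $\varepsilon^2$, up to logarithms. Optimal schedules poll every source regularly, so no slots need to be spent on exploration. The regret is then governed by the curvature that the path meets.

For a one-step decision with linear costs, this picture follows from the concavity of the optimal value. In a Markov decision process (MDP) with uncertain transitions, the optimal value need not be concave. The AoI process also has infinitely many states, and its action gaps can be arbitrarily small. Standard second-order expansions involve a mixing time, whereas an optimal schedule can keep the same polling order for very long. Our main technical result shows that a bound on the bias span suffices.

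\subsection{Related Work}

\textit{AoI scheduling and learning.}
Kadota et al.~\cite{kadota} studied source-specific unreliable channels with known rates. Atay et al.~\cite{atay} considered unknown stationary channels shared by all sources. Shisher et al.~\cite{shisher} learn Whittle indices under drifting kernels and obtain a $V^{1/3}T^{2/3}$ bound. The closest work is~\cite{wang}. We take from it the model, the use of capped ages for planning, and the synchronous coupling of age trajectories. The idea of proving that the planner starves no source is also due to~\cite{wang}.

\textit{Non-stationary bandits and MDPs.}
The rate $V^{1/3}T^{2/3}$ originates in~\cite{besbes} and extends to MDPs~\cite{ortner,wei}. For bandits, smaller bounds are known when few changes are significant~\cite{suk} or when the means are smooth in time~\cite{jia}. The rate $V^{2/3}T^{1/3}$ is that of forecasting a sequence of bounded variation under squared loss~\cite{baby}. Our restart rule follows the adaptive restarts of that work.

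\textit{Certainty equivalence and average-case analysis.}
Planning with an estimated model has quadratic loss in linear-quadratic control~\cite{mania}. Fast rates for general MDPs are known under gap, margin, or growth conditions~\cite{farahmand,hu,blanchet}. Without such conditions, stationary regret is of square-root order even when exploration is free~\cite{wan}. Our random offset is an instance of smoothed analysis~\cite{spielman}. That near-ties are rare under a smooth prior also underlies Lai's Bayes regret bounds for bandits~\cite{lai}. Our proof adapts two classical devices from analysis: Caccioppoli's energy estimate and Marchaud's passage from second to first differences~\cite{devore}.

\subsection{Our Contributions}

All AoI results concern the coupled model with rates in $[p,P]\subset(0,1)$.

\begin{itemize}
\item For affinely parametrized MDPs with bounded bias span and Fisher information, we bound the loss of certainty equivalence by the curvature of the optimal average cost. The bound holds at every parameter and under drift. It does not depend on the number of states (Theorem~\ref{th:mdp}).

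\item We bound the local minimax AoI regret around every interior path from both sides by its accumulated curvature (Theorems~\ref{th:lower} and~\ref{th:upper}). One scheduler, which is not given $V_T$, is locally optimal around all these paths, up to a factor $\widetilde O(M^3)$ and an additive $\widetilde O(M^7(1+V_T^{2/3}T^{1/3}))$.

\item For every fixed $M\ge2$ and $V_T=\Theta(T^\alpha)$, $0<\alpha<1$, we determine the minimax regret under a small random offset of width $\sigma$. Up to logarithmic factors, it is $\min\{V_T^{1/3}T^{2/3},V_T^{2/3}T^{1/3}/\sigma\}$ (Theorems~\ref{th:typ-lower} and~\ref{th:typ-upper}). Thus any fixed small $\sigma>0$ exchanges the exponents of $V_T$ and $T$.
\end{itemize}

Section~\ref{sc:model} defines the model and the curvature. Section~\ref{sc:mdp} treats general MDPs. Sections~\ref{sc:coupled} and~\ref{sc:typical} give the regret bounds for individual and typical paths, and Section~\ref{sc:conclusion} concludes. The main proofs are in the appendices.

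\section{System Model}
\label{sc:model}

\subsection{AoI Dynamics and Regret}

There are $M\ge2$ sources and $T\ge2$ slots. In slot $t$, the scheduler selects $I_t\in[M]$ and then observes an outcome $X_t$. Given the past and $I_t$, this outcome is Bernoulli with mean $\mu_{I_t}(t)$. The ages start at $A_i(1)=1$ and satisfy
\[
A_i(t+1)=\begin{cases}1,&I_t=i\text{ and }X_t=1,\\ A_i(t)+1,&\text{otherwise.}\end{cases}
\]
Write $Z_t=\sum_iA_i(t)$. The regret of a causal policy $\pi$ on the path $\mu=(\mu(t))_{t\le T}$ is
\[
R^\pi(\mu)=\E^\pi\sum_{t=1}^TZ_t-\min_{\pi'}\E^{\pi'}\sum_{t=1}^TZ_t\ \ge0 .
\]
The minimum is over causal policies that know the whole path. We call a minimizer the oracle.

\subsection{Channel Assumptions}

\begin{assumption}[Bounded service rates]
The path is fixed before the first slot and takes values in $\D=[p,P]^M$, where $0<p<P<1$.
\end{assumption}

This assumption holds throughout. For an interval $J$ of slots, let $\tv(J)$ be the sum of $\|\mu(t+1)-\mu(t)\|_\infty$ over $t,t+1\in J$. The path has budget $V_T$ if $\tv([T])\le V_T$.

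Fix any $\rho_0$ with $0<\rho_0\le\frac18\min\{p,1-P,P-p\}$. Put $\D^+=[p-\rho_0,P+\rho_0]^M$ and $\D^-=[p+\rho_0,P-\rho_0]^M$. Points and paths in $\D^-$ are called interior.

\subsection{Problem Formulation}

For $\nu\in\D^+$, let $\lambda^\star(\nu)$ be the infimum over policies of $\limsup_n n^{-1}\E\sum_{t\le n}Z_t$ under the constant rates $\nu$. Let $\zeta$ be uniform on $\{-1,1\}^M$, and let $\Rad=\{2^{-k}\rho_0:k\ge0\}$. For a function $\lambda$ on $\D^+$ and $\nu\in\D$, define
\begin{equation}
\kappa_\rho(\nu)=\lambda(\nu)-\E\lambda(\nu+\rho\zeta),\qquad
\chi_\varepsilon(\nu)=\max_{\rho\in\Rad,\ \rho\ge\varepsilon}\frac{\kappa_\rho(\nu)^+}{\rho^2},
\label{eq:curv}
\end{equation}
where an empty maximum is zero. We call $\chi_\varepsilon$ the curvature at resolution $\varepsilon$. It is nonincreasing in $\varepsilon$. It stays bounded if $\lambda$ is smooth, and it is of order $1/\varepsilon$ at a concave corner.

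An interval $J$ is \emph{quiet at} $\nu$ if
\[
\|\mu(\min J)-\nu\|_\infty+\tv(J)\le|J|^{-1/2}.
\]
A \emph{profile} $\Prof$ is a partition of $[T]$ into intervals $B_1,\ldots,B_N$, called blocks, with lengths $n_b$ and anchors $\nu_b\in\D$. A path \emph{follows} $\Prof$ if every $B_b$ can be split into at most two intervals that are quiet at $\nu_b$. Two paths that follow $\Prof$ satisfy $\sum_{t\in B_b}\|\mu(t)-\mu'(t)\|_\infty^2\le8$. The observations from one block therefore carry only a bounded amount of information for telling them apart. With $\lambda=\lambda^\star$, define
\[
R_{\rm loc}(\Prof)=\inf_\pi\sup_{\mu\text{ follows }\Prof}R^\pi(\mu),\qquad
\Gamma(\Prof)=\sum_{b=1}^N\chi_{n_b^{-1/2}}(\nu_b).
\]
These are the local minimax regret and the accumulated curvature. The policy in the infimum may be designed for $\Prof$.

Every path follows its \emph{greedy profile}. Here each block is the longest interval that starts at the first uncovered slot $t_b$ and is quiet at $\nu_b=\mu(t_b)$. For $b<N$, maximality gives $\tv(B_b\cup\{t_{b+1}\})>(2n_b)^{-1/2}$. These variations sum to at most $V_T$, so H\"older's inequality yields
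\begin{equation}
N=1+\sum_{b<N}(2n_b)^{-1/3}(2n_b)^{1/3}\le1+V_T^{2/3}(2T)^{1/3}.
\label{eq:N}
\end{equation}

\subsection{Notations}

We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, and $\ell_T=\log(MT)$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide powers of $\ell_T$. The constants $C$ (large) and $c_0$ (small) are positive and may change between occurrences. Unless stated otherwise, they depend only on $p,P,\rho_0$.

\section{Certainty Equivalence in Parametrized MDPs}
\label{sc:mdp}

Consider a finite MDP with state cost $c(s)$ and kernels $P_\theta$, $\theta\in\D^+$. We write $P_\theta u(s,a)$ and $\Var_\theta u(s,a)$ for the mean and variance of $u$ at the next state.

\begin{assumption}[Regular family]
\label{ass:regular}
The kernel $P_\theta$ is affine in $\theta$. For all $\theta,\theta'\in\D^+$ and all $u$,
\[
|(P_\theta-P_{\theta'})u|\le L\|\theta-\theta'\|_\infty(\Var_{\theta'}u)^{1/2}.
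\]
For each $\theta$, the average-cost optimality equation (ACOE)
\[
\lambda(\theta)+h_\theta(s)=c(s)+\min_aP_\theta h_\theta(s,a)
\]
has a solution with $0\le h_\theta\le H$.
\end{assumption}

The first inequality bounds the Fisher information of one transition. Define the Bellman gap
\[
g_\theta(s,a)=c(s)+P_\theta h_\theta(s,a)-h_\theta(s)-\lambda(\theta)\in[0,H].
\]
An action is $\theta$-optimal if its gap is zero. A \emph{run} consists of $n$ slots with deterministic parameters $\mu(1),\ldots,\mu(n)\in\D$, any initial distribution, and any causal choice of actions $I_t$. With $S_t$ denoting the state, put
\[
\langle u\rangle=\E\sum_{t=1}^nu_t(S_t,I_t),\qquad \Psi(\theta)=\langle g_\theta\rangle .
\]

\begin{theorem}[Curvature controls certainty equivalence]
\label{th:mdp}
Suppose Assumption~\ref{ass:regular} holds. Let $\nu\in\D$, $\varepsilon>0$, $\chi=\chi_\varepsilon(\nu)$, $\ell=1+|\{\rho\in\Rad:\rho\ge\varepsilon\}|$, and
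\[
U=H+n\varepsilon^2(H\ell^2+\chi).
\]
Consider any run with $\|\mu(t)-\nu\|_\infty\le\varepsilon$ for all $t$. The following hold with $C$ depending only on $L$ and $\rho_0$.
\begin{enumerate}[label=(\alph*)]
\item If $q\in\D$ and $\|q-\nu\|_2\le\varepsilon/6$, then $\Psi(\nu)\le3\Psi(q)+CU$.
\item If $\|\mu(1)-\nu\|_2+\sum_{t<n}\|\mu(t+1)-\mu(t)\|_2\le\varepsilon/6$, then
\[
-CU\le\langle c\rangle-\Lambda\le2\Psi(\nu)+CU,
\]
where $\Lambda$ depends on neither the policy nor the initial distribution.
\item If $\varepsilon\in\Rad$, then $\E_\zeta\Psi(\nu+\varepsilon\zeta)\ge n\kappa_\varepsilon(\nu)-CH-Cn\varepsilon^2(H\ell^2+\ell\sqrt{H\chi})$.
\item $\chi\le2\sum_{\rho\in\Rad,\,\rho\ge\varepsilon}\kappa_\rho(\nu)/\rho^2+CH\ell^4$.
\end{enumerate}
\end{theorem}

Under the constant parameter $\nu$, we have $|\langle c\rangle-n\lambda(\nu)-\Psi(\nu)|\le H$. By (a), a policy that is optimal for any $q$ with $\|q-\nu\|_2\le\varepsilon/6$ thus loses at most $C\varepsilon^2(H\ell^2+\chi)$ per slot in the long run. Part (b) limits what an oracle gains from knowing the future drift. Part (c) shows that large curvature forces every policy to make mistakes. The right side of (d) has no positive parts, so it is easy to average over $\nu$.

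The proof measures how the bias $h_\theta$ changes with $\theta$ by the conditional variances accumulated along the run. In this seminorm, second differences of the bias are controlled by Bellman gaps. The gaps are in turn controlled by the curvature and by first differences of the bias. Summing over dyadic radii closes this loop at a logarithmic cost. See Appendix~\ref{app:mdp}.

\section{Coupled Source-Channel AoI MDP}
\label{sc:coupled}

\subsection{The Capped AoI MDP}

For an integer cap $Q$, take states $s\in\{0,\ldots,Q\}^M$ and cost $c(s)=\sum_is_i$. States with a zero coordinate serve only the analysis. A failure leads to $f(s)$, where $f(s)_j=\min\{s_j+1,Q\}$. A success of source $i$ leads to $r_i(s)$, which is $f(s)$ with coordinate $i$ set to one. The actual ages truncated at $Q$ form a trajectory $S_t$ of this MDP.

Since $Q$ consecutive failures lead from every state to $(Q,\ldots,Q)$, the MDP is unichain. Its ACOE therefore has a solution $(\lambda_Q(\theta),h_\theta)$~\cite[Sec.~8.4]{puterman}, which we normalize by $h_\theta(\mathbf 0)=0$. The \emph{$\theta$-selector} chooses the smallest $\theta$-optimal action at $S_t$.

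\begin{lemma}
\label{lem:structure}
Let $Q=\lceil C_Q(M^2+M\log T)\rceil$ for a sufficiently large constant $C_Q$.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{ass:regular} holds with $L\le C$ and $H=CM^2Q$.
\item Suppose that each slot uses the selector of some vector in $\D^+$, chosen from the past. For any rates in $\D^+$ and every $t\ge1$, we have $\E Z_t\le CM^2$ and $\E[Z_t\mathbb I\{Z_t\ge Q\}]\le T^{-3}$.
\item On $\D^+$, we have $0\le\lambda^\star-\lambda_Q\le T^{-3}$, and both functions are $CM^2$-Lipschitz for $\|\cdot\|_\infty$.
\end{enumerate}
\end{lemma}

We use this $Q$ and $H$ from now on. The corresponding bounds in~\cite{wang} are exponential in $M$. Part (ii) shows that every channel is sampled regularly even when the planning vector is wrong. By (iii), replacing $\lambda^\star$ by $\lambda_Q$ changes $\chi_\varepsilon$ by at most one when $\varepsilon\ge T^{-1/2}$. See Appendix~\ref{app:structure}.

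\subsection{Lower Bound}

\begin{theorem}[Local lower bound]
\label{th:lower}
Every profile $\Prof$ with $N$ blocks and interior anchors satisfies
\[
R_{\rm loc}(\Prof)\ge c_0\,\Gamma(\Prof)/\ell_T-CM^4\ell_T^2N .
\]
\end{theorem}

At the start of each block, we displace the rates in a random direction, by the radius that attains the maximum in~\eqref{eq:curv}. The displacement ends before it can be detected, and Theorem~\ref{th:mdp}(c) gives its cost. These paths follow $\Prof$, but their variation may exceed that of a path from which $\Prof$ was derived. Theorem~\ref{th:typ-lower} below respects a given budget. See Appendix~\ref{app:local}.

\subsection{AoI-Regret Upper Bound}

Algorithm~\ref{alg:ce} plans with empirical rates. It replans when the duration of the current epoch doubles, and it starts a new epoch when recent outcomes contradict its estimates.

\begin{algorithm}[t]
\caption{Certainty-equivalent scheduler with adaptive restarts}
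\label{alg:ce}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $T,M,p,P$.
\Statex \textbf{Parameters:} cap $Q$; radii $\beta(m)=3\sqrt{\ell_T/m}$ and $\beta(0)=\infty$.
\For{each epoch, until slot $T$}
\State Discard all observations. The ages are unaffected.
\For{phases of lengths $1,1,2,4,8,\ldots$}
\State For each $i$, let $N_i$ be the number of attempts on channel $i$ so far in this epoch.
\State Let $q_i$ be their success fraction, clipped to $[p,P]$, with $q_i=P$ if $N_i=0$.
\For{each slot of the phase}
\State Transmit the source $i$ chosen by the $q$-selector.
\State For each available $m\ge1$, let $\widehat\mu_m$ be the success fraction of the last $m$ attempts on $i$ in this epoch.
\State If $|\widehat\mu_m-q_i|>\beta(m)+\beta(N_i)$ for some $m$, end the epoch.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Local upper bound]
\label{th:upper}
For every profile $\Prof$ with $N$ blocks and every path $\mu$ that follows it, Algorithm~\ref{alg:ce} has regret
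\[
R(\mu)\le CM^3\ell_T^3\,\Gamma(\Prof)+CM^7\ell_T^6N .
\]
\end{theorem}

On a quiet interval, Theorem~\ref{th:mdp}(b) reduces the regret to the learner's Bellman gaps at the anchor. An estimate with error $\delta$ survives the test for only $\widetilde O(Q/\delta^2)$ slots. By Theorem~\ref{th:mdp}(a), its cost per slot is proportional to $\delta^2$, so $\delta$ cancels. See Appendix~\ref{app:local}. Combining the two theorems with~\eqref{eq:N} gives the following.

\begin{corollary}[Local optimality]
For every interior path $\mu$ with budget $V_T$ and greedy profile $\Prof$, Algorithm~\ref{alg:ce} satisfies
\[
R(\mu)\le\widetilde O(M^3)\,R_{\rm loc}(\Prof)+\widetilde O\bigl(M^7(1+V_T^{2/3}T^{1/3})\bigr).
\]
\end{corollary}

\section{Regret on Typical Paths}
\label{sc:typical}

A \emph{nominal path} $\bar\mu$ is any path in $[p+\sigma,P-\sigma]^M$ with budget $V_T$. The actual path is $\mu(t)=\bar\mu(t)+\xi$, where $\xi$ is drawn once, uniformly from $[-\sigma,\sigma]^M$. The offset can represent a fixed calibration error in each link. It leaves every increment of the path unchanged, including abrupt jumps. With $1/0=\infty$, put
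\[
\Phi_\sigma=\min\bigl\{V_T^{1/3}T^{2/3},\ V_T^{2/3}T^{1/3}/\sigma\bigr\}.
\]

\subsection{Lower Bound}

\begin{theorem}[Lower bound under a random offset]
\label{th:typ-lower}
Fix $M\ge2$ and $p<P$. There are $c_0,\sigma_0>0$, which may depend on $M$, with the following property. Let $V_T=\Theta(T^\alpha)$ with $0<\alpha<1$, and let $T$ be sufficiently large. For every $\sigma\in[0,\sigma_0]$ and every policy $\pi$, some nominal path satisfies
\[
\E_\xi R^\pi(\bar\mu+\xi)\ge c_0\Phi_\sigma/\ell_T .
\]
\end{theorem}

The main step is to prove that, for every $M$, the corners of $\lambda^\star$ cut across a small box of rates. A nominal path that oscillates with amplitude $\rho$ near these corners remains hard with probability of order $\min\{1,\rho/\sigma\}$. The case $\sigma=0$ gives, up to a logarithm, the lower bound left open in~\cite{wang}. See Appendix~\ref{app:typical}.

\subsection{Upper Bound}

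\begin{theorem}[Upper bound under a random offset]
\label{th:typ-upper}
Let $1\le V_T\le T$ and $0\le\sigma\le(P-p)/2$. For every nominal path, Algorithm~\ref{alg:ce} satisfies
\[
\E_\xi R(\bar\mu+\xi)=\widetilde O(M^7\Phi_\sigma).
\]
\end{theorem}

The greedy blocks do not depend on $\xi$, and Theorem~\ref{th:mdp}(d) bounds the mean curvature at each anchor. See Appendix~\ref{app:typical}. The scheduler uses neither $V_T$ nor $\sigma$. For example, with $V_T=T^{0.3}$ and fixed $M$ and $\sigma>0$, the regret exponent falls from $23/30$ to $16/30$.

\section{Conclusion}
\label{sc:conclusion}

In the coupled model, the accumulated curvature of the optimal stationary AoI determines the local minimax regret around an interior path. This holds up to factors polynomial in $M$ and $\log T$ and an additive term of order $1+V_T^{2/3}T^{1/3}$. The bandit rate $V_T^{1/3}T^{2/3}$ does occur, but a small fixed random offset removes it. We do not claim that the powers of $M$ are sharp, and the scheduler still solves an MDP with exponentially many states. It would be useful to know which other controlled systems have optimal policies that sample every unknown parameter, since Theorem~\ref{th:mdp} does not use the AoI structure.

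\appendices

\section{Proof of Theorem~\ref{th:mdp}}
\label{app:mdp}

\begin{proof}
If $\varepsilon>\rho_0$, then $\chi=0$ and $nH\le CU$. Since $g_\nu\le H$ and $|c-\lambda(\nu)|\le H$, all claims hold with $\Lambda=n\lambda(\nu)$. Otherwise, round $\varepsilon$ up to $\Rad$. This preserves the hypotheses, $\chi$, and $\ell$, and it multiplies $U$ by at most four. Divide the costs by $H$, so that $H=1$.

Write $P_t=P_{\mu(t)}$ and
\[
\eta=\varepsilon\sqrt n,\qquad \psi=\Psi(\nu),\qquad u_\theta=h_\theta-h_\nu,\qquad U_0=1+\eta^2(\ell^2+\ell\sqrt\chi)\le2U .
\]
For a function $u$ of the state, define the seminorm $\|u\|=\langle\Var_{\mu(t)}u\rangle^{1/2}$. A \emph{reference run} has $\mu(t)\equiv\nu$ and uses $\nu$-optimal actions, so that $\psi=0$.

\proofstep{1}{Two inequalities for balanced measures}
Put $e_\theta=(P_\theta-P_t)u_\theta$. The definition of $g_\theta$ gives
\begin{equation}
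h_\theta-P_th_\theta+\lambda(\theta)+g_\theta-e_\theta=c+(P_\theta-P_t)h_\nu .
\label{eq:identity}
\end{equation}
The right side is affine in $\theta$. If $\rho\ge\varepsilon$ and $\|\theta-\nu\|_\infty\le\rho$, then Assumption~\ref{ass:regular} and Cauchy--Schwarz give
\begin{equation}
\langle|e_\theta|\rangle\le2L\rho\sqrt n\,\|u_\theta\|.
\label{eq:error}
\end{equation}

Call a finitely supported signed measure $m$ on $\D^+$ \emph{balanced} if it annihilates affine functions and $|m|$ has mass at most four. For such $m$, let $w=\int h_\theta\,dm=\int u_\theta\,dm$. Then $|w|\le2$, and~\eqref{eq:identity} gives
\begin{equation}
w-P_tw=-\int\lambda\,dm-\int g_\theta\,dm+\int e_\theta\,dm .
\label{eq:poisson}
\end{equation}
The sum $\langle w-P_tw\rangle$ telescopes to $\E w(S_1)-\E w(S_{n+1})$. Hence
\begin{equation}
\Bigl|n\int\lambda\,dm+\int\Psi\,dm\Bigr|\le4+\int\langle|e_\theta|\rangle\,d|m| .
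\label{eq:first}
\end{equation}
Next, use
\[
\Var_{\mu(t)}w=(P_tw^2-w^2)+(w-P_tw)(w+P_tw).
\]
The first term telescopes, so $\|w\|^2\le4+4\langle|w-P_tw|\rangle$. Insert~\eqref{eq:poisson}, and bound $n|\int\lambda\,dm|$ by~\eqref{eq:first}. Since $g_\theta\ge0$, we obtain
\begin{equation}
\|w\|^2\le C\Bigl(1+\int\bigl(\Psi(\theta)+\langle|e_\theta|\rangle\bigr)\,d|m|\Bigr).
\label{eq:energy}
\end{equation}

\proofstep{2}{Sum over dyadic radii}
Let $\rho_0=2^{k_1}\varepsilon$, so that $k_1<\ell$. For $0\le k\le k_1$, put
\[
\theta_k=\nu+2^k\varepsilon\zeta,\qquad a_k=\E_\zeta\|u_{\theta_k}\|,\qquad \psi_k=\E_\zeta\Psi(\theta_k).
\]
The law of $\theta_k$ minus the point mass $\delta_\nu$ is balanced. By~\eqref{eq:error} and~\eqref{eq:first},
\begin{equation}
|\psi_k-\psi-n\kappa_{2^k\varepsilon}(\nu)|\le C(1+2^k\eta a_k).
\label{eq:psik}
\end{equation}
Moreover, $n\kappa_{2^k\varepsilon}(\nu)\le4^k\eta^2\chi$.

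For $k<k_1$ and fixed $\zeta$, apply~\eqref{eq:energy} to $\delta_{\theta_{k+1}}-2\delta_{\theta_k}+\delta_\nu$. Here $2\|u_{\theta_k}\|\le\|u_{\theta_{k+1}}\|+\|w\|$. Average over $\zeta$, and use Jensen's inequality and~\eqref{eq:psik}:
\[
2a_k\le a_{k+1}+C\bigl(1+\psi+4^k\eta^2\chi+2^k\eta(a_k+a_{k+1})\bigr)^{1/2}.
\]
With $x_k=2^{-k}a_k$ and $x=\max_kx_k$, this becomes
\[
x_k\le x_{k+1}+C\bigl(2^{-k}\sqrt{1+\psi}+\eta\sqrt\chi+\sqrt{\eta x}\bigr).
\]
Since $|u_\theta|\le1$, we have $x_{k_1}\le2^{-k_1}\sqrt n=\eta/\rho_0$. Summing over $k$ gives
\[
x\le C\bigl(\sqrt{1+\psi}+\eta+\ell\eta\sqrt\chi+\ell\sqrt{\eta x}\bigr).
\]
The last term contributes at most $x/2+C\ell^2\eta$. Therefore $a_0\le x\le C(\sqrt{1+\psi}+\eta\ell^2+\eta\ell\sqrt\chi)$. For every fixed $\gamma>0$, it follows that
\begin{equation}
\eta a_0\le\gamma\psi+C_\gamma U_0 .
\label{eq:absorb}
\end{equation}
Taking $\gamma$ small in~\eqref{eq:psik} with $k=0$ yields
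\begin{equation}
|\psi_0-\psi-n\kappa_\varepsilon(\nu)|\le\tfrac18\psi+CU_0,\qquad\text{hence}\qquad \psi_0\le\tfrac98\psi+CU .
\label{eq:psi0}
\end{equation}

\proofstep{3}{Parts (c) and (d)}
Part (c) follows from~\eqref{eq:psi0} and $\psi\ge0$. For (d), apply~\eqref{eq:psi0} to a reference run, with any $\rho\in\Rad$, $\rho\ge\varepsilon$, in place of $\varepsilon$. Use $\psi_0\ge0$ and let $n\to\infty$. This gives
\[
\kappa_\rho(\nu)/\rho^2+C(\ell^2+\ell\sqrt\chi)\ge0 .
\]
The left side is thus at least $\kappa_\rho(\nu)^+/\rho^2$. Summing over $\rho$ gives
\[
\chi\le\sum_\rho\kappa_\rho(\nu)/\rho^2+C\ell^3+C\ell^2\sqrt\chi .
\]
The last term is at most $\chi/2+C\ell^4$, which proves (d).

\proofstep{4}{Part (a)}
For every $z\in\mathbb R^M$, there is an odd function $\varphi_z$ on $\{-1,1\}^M$ with
\[
|\varphi_z|\le\sqrt3\|z\|_2,\qquad \E[\varphi_z(\zeta)\zeta]=z .
\]
Indeed, the compact convex set $\{\E[\varphi(\zeta)\zeta]:\varphi\text{ odd},\ |\varphi|\le1\}$ has support function $y\mapsto\E|y\cdot\zeta|$. Khintchine's inequality states that $\E|y\cdot\zeta|\ge\|y\|_2/\sqrt3$. The set therefore contains the Euclidean ball of radius $1/\sqrt3$.

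Take $z=-3(q-\nu)/\varepsilon$. Let $m'$ be the law of $\theta_0$ reweighted by $1+\varphi_z\in[0,2]$. This is a probability measure with mean $\nu-3(q-\nu)$. Hence $m=\frac34\delta_q+\frac14m'-\delta_\nu$ is balanced. By~\eqref{eq:error}, \eqref{eq:energy}, \eqref{eq:absorb}, and~\eqref{eq:psi0},
\[
\tfrac34\|u_q\|\le\tfrac12a_0+C\bigl(U+\psi+\Psi(q)+\eta\|u_q\|\bigr)^{1/2}.
\]
Thus $\|u_q\|\le C(a_0+\eta+\sqrt{U+\psi+\Psi(q)})$. The right side of~\eqref{eq:first} is at most $C(1+\eta\|u_q\|+\eta a_0)$. Using~\eqref{eq:absorb}, the inequality of arithmetic and geometric means, and $\eta^2\le U$, we get
\begin{equation}
\Bigl|n\int\lambda\,dm+\tfrac34\Psi(q)+\tfrac14\int\Psi\,dm'-\psi\Bigr|\le\tfrac1{16}\bigl(\psi+\Psi(q)\bigr)+CU .
\label{eq:harnack}
\end{equation}
Neither $m$ nor $U$ depends on the run, once $n$ is fixed. Applied to a reference run of length $n$, \eqref{eq:harnack} gives $n\int\lambda\,dm\le CU$. Return to the given run, where $\int\Psi\,dm'\le2\psi_0\le\frac94\psi+CU$. Then~\eqref{eq:harnack} gives $\psi\le\frac{13}{16}\Psi(q)+\frac{10}{16}\psi+CU$, which proves (a).

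\proofstep{5}{Part (b)}
Let $z_0=\mu(1)-\nu$ and $z_t=\mu(t+1)-\mu(t)$. The suprema of the functions $|\varphi_{2z_t/\varepsilon}|$ sum to less than one. Let $m_t'$ be the law of $\theta_0$ reweighted by $1+\sum_{j<t}\varphi_{2z_j/\varepsilon}$. Then $m_t=\frac12(\delta_\nu+m_t')$ is a probability measure with mean $\mu(t)$. Put
\[
w_t=\int h_\theta\,dm_t,\qquad\Lambda=\sum_t\int\lambda\,dm_t .
\]
Integrating~\eqref{eq:identity} against $m_t$ removes its last term. Hence
\[
\langle c\rangle-\Lambda=\langle w_t-P_tw_t\rangle+\Bigl\langle\int g_\theta\,dm_t\Bigr\rangle-\Bigl\langle\int e_\theta\,dm_t\Bigr\rangle .
\]
The first term has absolute value at most $1+\sum_{t<n}\|w_{t+1}-w_t\|_\infty\le2$. The second lies between $\psi/2$ and $\psi/2+\psi_0$. The third has absolute value at most $C\eta a_0\le\psi/4+CU$. Together with~\eqref{eq:psi0}, these bounds prove (b).
\end{proof}

\section{Proof of Lemma~\ref{lem:structure}}
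\label{app:structure}

\begin{proof}
All rates in $\D^+$ lie in $[p/2,(1+P)/2]$. For action $i$, put $d=u(r_i(s))-u(f(s))$. Then $(P_\theta-P_{\theta'})u=(\theta_i-\theta_i')d$ and $\Var_{\theta'}u=\theta_i'(1-\theta_i')d^2$. This gives $L\le C$.

Fix $\theta$, and write $h=h_\theta$ and $D_i(s)=h(f(s))-h(r_i(s))$. The ACOE reads
\begin{equation}
\max_i\theta_iD_i(s)=c(s)-\lambda_Q+h(f(s))-h(s),
\label{eq:price}
\end{equation}
and the optimal actions are those attaining the maximum.

\proofstep{1}{Bias increments}
Start the $\theta$-selector from $s$ at time zero, under the rates $\theta$. Let $\tau_i\ge1$ be the number of slots up to and including the first delivery of source $i$. Put $\omega_i(s)=\E_s\min\{\tau_i,Q-s_i\}$. For $x\ge y$ coordinatewise, we claim that
\begin{equation}
\sum_i(x_i-y_i)\omega_i(x)\le h(x)-h(y)\le\sum_i(x_i-y_i)\omega_i(y).
\label{eq:increments}
\end{equation}
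As in~\cite{wang}, run the selector from $y$, and let a trajectory from $x$ copy its actions and outcomes. They agree at time $Q$. The Bellman gaps vanish on the first trajectory and are nonnegative on the second. Hence $h(x)-h(y)$ is at most the expected total cost difference. In coordinate $i$, the difference at time $t$ is at most $x_i-y_i$, and it is zero once $t\ge\min\{\tau_i,Q-y_i\}$. This proves the upper bound.

For the lower bound, run the selector from $x$ and copy it from $y$. The difference in coordinate $i$ is nonnegative, and it equals $x_i-y_i$ while $t<\min\{\tau_i,Q-x_i\}$. In particular, $h$ is nondecreasing.

\proofstep{2}{A self-bounding inequality}
Let $G$ be the maximum of $\omega_i(s)/\sqrt{c(s)+M^2}$ over $i$ and $s$. For $x\in[Q]^M$, apply~\eqref{eq:price} at $x-\one$. By~\eqref{eq:increments} and $\lambda_Q\ge0$,
\begin{equation}
\tfrac p2(x_i-1)\omega_i(x)\le c(x)+MG\sqrt{c(x)+M^2}.
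\label{eq:self}
\end{equation}
Fix $s$ and $i$. Put $v=\sqrt{c(s)+M^2}\ge M$, $a=64/p^2$, and $k=\lceil av\rceil+1\le3av$. On the event $\min\{\tau_i,Q-s_i\}>k$, the state $x$ at time $k$ satisfies $x_i-1\ge av$ and $c(x)+M^2\le4av^2$. The Markov property and~\eqref{eq:self} give
\[
\omega_i(s)\le3av+\frac2p\Bigl(4+\frac{2G}{\sqrt a}\Bigr)v=\Bigl(3a+\frac8p+\frac G2\Bigr)v .
\]
Therefore $G\le C$. Taking $y=\mathbf 0$ in~\eqref{eq:increments} yields
\begin{equation}
0\le h(s)\le CMc(s),
\label{eq:linear}
\end{equation}
which proves (i). The ACOE at $\mathbf 0$ gives $\lambda_Q=h(\one)\le CM^2$.

\proofstep{3}{Age tails}
Let $j$ be optimal at $s$. By~\eqref{eq:price} and~\eqref{eq:increments},
\[
c(s)-CM^2\le D_j(s)\le Cs_j\sqrt{c(s)+M^2}.
\]
Hence there is $C_1\ge1$, independent of $\theta$ and $Q$, such that $c(s)\ge C_1M^2$ implies $s_j\ge8M/p$. Take $C_Q\ge C_1$. Then $Z_t\ge C_1M^2$ implies $c(S_t)\ge C_1M^2$, so the selected source has actual age at least $8M/p$.

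We have $Z_{t+1}=Z_t+M-X_tA_{I_t}(t)$. Put $\gamma=p/8$. When $Z_t\ge C_1M^2$, the conditional mean of $e^{\gamma(Z_{t+1}-Z_t)/M}$ is at most $e^\gamma(1-p/4)\le e^{-\gamma}$. Thus
\[
\E e^{\gamma Z_{t+1}/M}\le e^{-\gamma}\E e^{\gamma Z_t/M}+e^{\gamma(C_1M+1)},
\]
and $\E e^{\gamma Z_t/M}\le Ce^{\gamma C_1M}$ for all $t$. Jensen's inequality gives $\E Z_t\le CM^2$. Also,
\[
\E[Z_t\mathbb I\{Z_t\ge Q\}]\le CMe^{\gamma C_1M-\gamma Q/(2M)}\le T^{-3}
\]
when $C_Q$ is large. This proves (ii).

\proofstep{4}{Optimal average costs}
Capping does not increase costs, so $\lambda_Q\le\lambda^\star$. Running the selector and using (ii) gives $\lambda^\star\le\lambda_Q+T^{-3}$.

Now run the $\theta$-selector under rates $\theta'$. Its average capped cost is at most $\lambda_Q(\theta)+\|\theta-\theta'\|_\infty\sup_t\E D_{I_t}(S_t)$. By~\eqref{eq:price}, \eqref{eq:increments}, and Step 2, $D_i(s)\le C(c(s)+M^2)$. The supremum is therefore at most $CM^2$, by (ii). This proves the Lipschitz bound for $\lambda_Q$. Letting $T\to\infty$ proves it for $\lambda^\star$.
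\end{proof}

\section{Local Regret Proofs}
\label{app:local}

In this appendix, curvatures refer to $\lambda_Q$. This changes $\Gamma$ by at most $N$, which the additive terms absorb. All resolutions are at least $T^{-1/2}$, so $\ell\le C\ell_T$ in Theorem~\ref{th:mdp}. Recall that $Q\le CM^2\ell_T$ and $H\le CM^4\ell_T$.

\subsection{Proof of Theorem~\ref{th:lower}}

Suppose a path is constant on each of $k$ intervals. On an interval $J$ with rates $\theta$, the expected capped cost of any policy is within $H$ of $|J|\lambda_Q(\theta)+\E\sum_{t\in J}g_\theta$. The oracle does at least as well as the policy that always uses the $\mu(t)$-selector. That policy has zero gaps, and by Lemma~\ref{lem:structure}(ii) its actual cost exceeds its capped cost by at most one. Hence
\begin{equation}
R^\pi(\mu)\ge\E^\pi\sum_{t=1}^Tg_{\mu(t)}(S_t,I_t)-2kH-1 .
\label{eq:gapregret}
\end{equation}

\begin{lemma}[Hidden displacement]
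\label{lem:hidden}
There is $c_1\in(0,1]$ with the following property. Let $\nu\in\D^-$ and $\rho\in\Rad$ with $\rho\ge T^{-1/2}$, and put $m=\lfloor c_1/(\rho^2\ell_T)\rfloor$. Suppose the rates equal $\theta=\nu+\rho\zeta$ for $m$ consecutive slots, where $\zeta$ is unobserved and independent of the past. For every policy, the expected sum of $g_\theta$ over these slots is at least
\[
\tfrac12m\kappa_\rho(\nu)-CH\ell_T-Cm\rho^2\ell_T\sqrt{H\chi_\rho(\nu)} .
\]
\end{lemma}

\begin{proof}
Assume $m\ge1$ and condition on the past. Let $\Psi$ refer to the run of the same policy under the constant rates $\nu$. This run does not depend on $\zeta$.

Fix $\zeta$. Under $\nu$, the log-likelihood ratio of $\theta$ to $\nu$ has increments bounded by $C\rho$, with conditional means at least $-C\rho^2$. Since $m\rho^2\le c_1/\ell_T$, the Azuma--Hoeffding inequality shows that, for small $c_1$, the likelihood ratio is below $1/2$ with probability at most $1/T$. The sum of the gaps lies in $[0,TH]$. Its mean under $\theta$ is therefore at least $\frac12(\Psi(\theta)-H)$. Average over $\zeta$ and apply Theorem~\ref{th:mdp}(c).
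\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Write $\chi_b=\chi_{n_b^{-1/2}}(\nu_b)$. If $\chi_b>0$, let $\rho_b$ attain the maximum in~\eqref{eq:curv}, so that
\[
\chi_{\rho_b}(\nu_b)=\kappa_{\rho_b}(\nu_b)/\rho_b^2=\chi_b .
\]
Let $m_b=\lfloor c_1/(\rho_b^2\ell_T)\rfloor\le n_b$. If $\chi_b=0$, put $m_b=0$. Give the first $m_b$ slots of $B_b$ the rates $\nu_b+\rho_b\zeta_b$, with independent sign vectors $\zeta_b$. Give its other slots the rates $\nu_b$. Every such path follows $\Prof$, because $m_b\rho_b^2\le1$.

If $m_b\ge1$, then $m_b\rho_b^2\ge c_1/(2\ell_T)$. Use $C\ell_T\sqrt{H\chi_b}\le\chi_b/4+CH\ell_T^2$ in Lemma~\ref{lem:hidden}. The expected gaps in the block sum to at least $c_0\chi_b/\ell_T-CH\ell_T$. If $m_b=0$ and $\chi_b>0$, the Lipschitz bound gives $\chi_b\le CM^2/\rho_b\le CH\ell_T$. The same lower bound is thus trivial whenever $m_b=0$. Sum over the blocks, apply~\eqref{eq:gapregret} with $k\le2N$, and choose signs for which the regret is at least its mean.
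\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

\begin{proof}
Split the horizon into at most $2N$ intervals, each quiet at the anchor of its block. For such an interval $J$ with anchor $\nu$, put $K_J=H\ell_T^2+\chi_{|J|^{-1/2}}(\nu)$. Then
\begin{equation}
\sum_JK_J\le2\Gamma+2NH\ell_T^2 .
\label{eq:sumK}
\end{equation}

\proofstep{1}{Reduce regret to Bellman gaps}
The oracle's actual cost is at least its capped cost. The learner's expected actual cost exceeds its capped cost by at most one, by Lemma~\ref{lem:structure}(ii). On each $J$, apply Theorem~\ref{th:mdp}(b) to both policies with $\varepsilon=6\sqrt{M/|J|}$. The number $\Lambda$ cancels, so
\begin{equation}
R(\mu)\le1+\sum_J\Bigl(2\,\E\sum_{t\in J}g_\nu(S_t,I_t)+CMK_J\Bigr).
\label{eq:reduce}
\end{equation}

\proofstep{2}{A good event}
Let $\mathcal G$ be the event that both of the following hold.
\begin{itemize}
\item $Z_t<Q$ for all $t\le T+1$.
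\item For each channel and any $m$ consecutive attempts on it, the success fraction is within $\sqrt{3\ell_T/m}$ of the average rate at those attempts.
\end{itemize}
The first condition fails with probability at most $(T+1)T^{-3}$. The centered outcomes of successive attempts on a channel are martingale differences, which we continue by zeros after the last attempt. By Azuma--Hoeffding, the second condition fails with probability at most $2MT^2e^{-6\ell_T}$. Thus $\Pr(\mathcal G^c)\le2/T$, and all gaps on $\mathcal G^c$ contribute at most $2H$ in expectation.

On $\mathcal G$, any $Q$ consecutive slots contain an attempt on every channel. Moreover, any $m$ consecutive attempts on channel $i$ inside $J$ have success fraction within $\beta(m)$ of $\nu_i$. Here we used $|J|^{-1/2}\le m^{-1/2}$.

\proofstep{3}{Count the pieces and bound their lengths}
Work on $\mathcal G$. Clipping does not increase the distance to $\nu_i$, so an epoch that starts in $J$ passes every test in $J$. Hence $J$ meets at most two epochs. Call a nonempty intersection of $J$ with a phase a \emph{piece}. There are at most $k_0=2(2+\log_2T)$ pieces.

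Consider a piece with planning vector $q$ and length $n>4Q$. Its epoch had lasted at least $n$ slots when the phase began, so $N_i\ge n/(2Q)$. The first $n-1$ slots of the piece contain $m\ge n/(2Q)$ attempts on channel $i$. The test was passed after the last of them. Therefore
\[
|q_i-\nu_i|\le2\beta(m)+\beta(N_i)\le C\sqrt{Q\ell_T/n}.
\]
The final bound is trivial when $n\le4Q$. Put $\delta=\max\{\|q-\nu\|_\infty,|J|^{-1/2}\}$. On $\mathcal G$, every piece thus has length at most $C_2Q\ell_T/\delta^2$, for a constant $C_2$.

\proofstep{4}{Bound the cost of a piece}
Now condition on the history at the start of the $k$-th piece, without conditioning on $\mathcal G$. This history determines $q$ and $\delta$. Let $\bar n$ be the smaller of $\lfloor C_2Q\ell_T/\delta^2\rfloor$ and the number of slots left in $J$.

Consider the run that uses the $q$-selector for the next $\bar n$ slots. It agrees with the algorithm until the piece ends, and it has $\Psi(q)=0$. Theorem~\ref{th:mdp}(a) with $\varepsilon=6\sqrt M\delta$ gives $\Psi(\nu)\le CMQ\ell_TK_J$. Since gaps are nonnegative, this also bounds the expected gaps in the first $\bar n$ slots of the piece.

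On $\mathcal G$, these slots, taken over $k\le k_0$, cover $J$. Equations~\eqref{eq:reduce} and~\eqref{eq:sumK} now give
\[
R(\mu)\le CMQ\ell_T^2\bigl(\Gamma+NH\ell_T^2\bigr).
\]
Substituting the bounds on $Q$ and $H$ completes the proof.
\end{proof}

\section{Typical-Path Proofs}
\label{app:typical}

Both proofs use the following estimate. Let $\nu$ be uniform on a cube of half-width $\sigma>0$ in $\D$. For either $\lambda^\star$ or $\lambda_Q$, and for $0<\rho\le\rho_0$,
\begin{equation}
\E_\nu\kappa_\rho(\nu)\le CM^3\rho^2/\sigma .
\label{eq:average}
\end{equation}
To see this, put $d_\zeta(y)=\lambda(y)-\lambda(y-\rho\zeta)$. By symmetry, $2\kappa_\rho(\nu)=\E_\zeta[d_\zeta(\nu)-d_\zeta(\nu+\rho\zeta)]$. Lemma~\ref{lem:structure}(iii) gives $|d_\zeta|\le CM^2\rho$. For fixed $\zeta$, the laws of $\nu$ and $\nu+\rho\zeta$ are within $M\rho/(2\sigma)$ in total variation. This proves~\eqref{eq:average}.

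\subsection{Corners of the Optimal AoI}

In this subsection and the next, constants may depend on $M$. For a set $\mathcal K$, let $\mathcal K_\eta$ be its open $\eta$-neighborhood for $\|\cdot\|_\infty$.

\begin{lemma}
\label{lem:corners}
There are a set $\mathcal K$, with closure in the interior of $\D^-$, and a constant $c_2>0$ such that the following hold for all sufficiently small $\rho>0$. The function $\lambda^\star$ satisfies $\kappa_\rho\ge c_0\rho$ on $\mathcal K_{c_2\rho}$, and $c_0\rho\le\vol(\mathcal K_\rho)\le C\rho$.
\end{lemma}

\begin{proof}
We find two optimal policies whose average costs have different gradients. Fix $\theta\in\D$. By~\eqref{eq:linear} and Lemma~\ref{lem:structure}(iii), the capped biases have a pointwise subsequential limit as $Q\to\infty$. In this proof, $h_\theta$ denotes that limit. It is nondecreasing, satisfies $0\le h_\theta\le Cc$, and solves the uncapped ACOE with average cost $\lambda^\star(\theta)$. Optimality of actions refers to this equation. Every stopping time used below has a geometric tail, so the linear bound justifies optional stopping.

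\proofstep{1}{An approximate index rule}
Consider a policy whose first delivery times $\tau_i$ have finite means. The number of successes of source $j$ in the first $\min\{\tau_i,\tau_j\}$ slots is $\mathbb I\{\tau_j\le\tau_i\}$. The mean number of attempts on $j$ in these slots is thus $\Pr(\tau_j\le\tau_i)/\theta_j$. Therefore
\begin{equation}
\E\tau_i=\sum_j\frac{\Pr(\tau_j\le\tau_i)}{\theta_j}+\E Y_i,
\label{eq:wald}
\end{equation}
where $Y_i$ counts attempts on already delivered sources in the first $\tau_i$ slots. It follows that
\[
\sum_is_i\E\tau_i\ge F(s):=\sum_i\frac{s_i}{\theta_i}+\sum_{i<j}\min\Bigl\{\frac{s_i}{\theta_j},\frac{s_j}{\theta_i}\Bigr\}.
\]
Equality holds for Smith's rule~\cite{smith}, which delivers each source once, in decreasing order of $\theta_is_i$.

Let $S_t$ start from $s\ge\one$, and let $S_t^0$ copy its actions and outcomes from $\mathbf 0$. Then
\begin{equation}
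c(S_t)=\sum_is_i\mathbb I\{t<\tau_i\}+c(S_t^0),\qquad c(S_t^0)\le Mt .
\label{eq:split}
\end{equation}
Under optimal actions, the coupling argument and monotonicity give $h_\theta(s)\ge\sum_is_i\E\min\{\tau_i,n\}$ for every $n$. Hence $h_\theta(s)\ge F(s)$. Summing the Bellman inequality along Smith's rule up to $\max_i\tau_i$ gives $h_\theta(s)\le F(s)+C$.

Since $F$ is Lipschitz in $s$, we obtain
\[
\theta_jD_j(s)=\theta_j\bigl[F(s)-F(s-s_je_j)\bigr]+O(1)=c(s)-\sum_i\Bigl(s_i-\frac{\theta_js_j}{\theta_i}\Bigr)^++O(1),
\]
where $e_j$ is the $j$-th unit vector. Thus there is $C_3$ such that every $\theta$-optimal action $j$ satisfies
\begin{equation}
\theta_js_j\ge\max_i\theta_is_i-C_3 .
\label{eq:index}
\end{equation}

\proofstep{2}{Regeneration}
Choose $\bar\theta$ with $\bar\theta_1<\cdots<\bar\theta_M$ in the interior of $\D^-$. Let $\mathcal C$ be a closed cube centered at $\bar\theta$ in that interior. Take its half-width $\delta$ so small that the ranges of the coordinates are disjoint. Let $\Pi$ consist of the deterministic stationary policies that use only $\theta$-optimal actions, for some $\theta\in\mathcal C$.

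Under any $\pi\in\Pi$, all ages are at most $C$ after $M$ consecutive successes. Indeed, either every source is delivered, or one is delivered twice. In the latter case, \eqref{eq:index} bounds all ages at its second delivery. Suppose that a large fixed number of failures follows, and then $M$ successes. By~\eqref{eq:index}, these successes deliver the sources in the order $M,M-1,\ldots,1$. The resulting state is $s^\circ=(1,2,\ldots,M)$.

Let $\tau^\circ$ be the first time at which this outcome pattern is completed. It has a geometric tail, uniformly in the initial state, in $\pi\in\Pi$, and in the rates $\theta\in\mathcal C$. Let $Y$ be a function of the outcomes up to $\tau^\circ$, bounded by a polynomial in $\tau^\circ$. Differentiating the probability of each outcome sequence gives
\begin{equation}
|\partial\,\E_\theta^\pi Y|\le C\,\E_\theta^\pi\bigl[|Y|(\tau^\circ)^2\bigr]
\label{eq:derivative}
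\end{equation}
for every partial derivative $\partial$ in $\theta$ of order at most two.

By the renewal-reward formula, the average cost $\lambda^\pi(\theta)$ therefore has uniformly bounded first and second derivatives on $\mathcal C$. Stopping the Bellman inequality at $\tau^\circ$ shows that, on $\mathcal C$,
\[
\lambda^\star=\min_{\pi\in\Pi}\lambda^\pi,\qquad
h_\theta(s)-h_\theta(s^\circ)=\min_{\pi\in\Pi}\E_{\theta,s}^\pi\sum_{t<\tau^\circ}\bigl(c(S_t)-\lambda^\star(\theta)\bigr).
\]
In particular, each $D_j(s)$ is continuous in $\theta$.

\proofstep{3}{A tie}
Let $y$ be a large integer, to be fixed in Step 4. Until then, constants do not depend on $y$. Put $k=\lfloor(\bar\theta_M/\bar\theta_{M-1}-1)y\rfloor$. From $s^\circ$, consider $k$ failures, one success, and $y-1$ failures. By~\eqref{eq:index}, the success delivers source $M$. Every policy in $\Pi$ thus reaches the state $s^*$ with
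\[
s_M^*=y,\qquad s_i^*=i+k+y\quad(i<M).
\]
Hence the stationary probability of $s^*$ is at least some $c_y>0$, uniformly over $\Pi$ and $\mathcal C$. Define
\[
z(\theta)=\theta_Ms_M^*-\theta_{M-1}s_{M-1}^*=y\bigl(\theta_M-\theta_{M-1}\bar\theta_M/\bar\theta_{M-1}\bigr)+O(1).
\]
Fix $\theta_1,\ldots,\theta_{M-1}$ with $|\theta_i-\bar\theta_i|\le p\delta/8$, and let $\theta_M$ range over $[\bar\theta_M-\delta/4,\bar\theta_M+\delta/4]$. For large $y$, we have $z<-C_3$ at the left end and $z>C_3$ at the right end. The indices $\theta_is_i^*$, $i<M$, increase with $i$ in steps of at least $c_0y$. Thus only $M-1$ and $M$ can be optimal at $s^*$. By~\eqref{eq:index} and continuity, both are optimal at some point $\theta^*$ of the segment, and $|z(\theta^*)|\le C_3$. Let $\mathcal K$ be the set of all such points, over all these segments.

\proofstep{4}{The tie is a corner}
Fix $\theta^*\in\mathcal K$. Let $\pi,\pi'$ be $\theta^*$-optimal policies that agree except that $\pi(s^*)=M$ and $\pi'(s^*)=M-1$. For $j\in\{M-1,M\}$, start from $s^*$, take action $j$, and then follow $\pi$. Under the rates $\theta$, define
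\[
W_j(\theta)=\E\sum_{t<\tau^\circ}\bigl(c(S_t)-\lambda^\pi(\theta)\bigr),\qquad \alpha_j(\theta)=\Pr(\tau_M<\tau_{M-1}).
\]
By optional stopping, $W_j$ is the value of action $j$ at $s^*$ for the bias of $\pi$, normalized at $s^\circ$. Average the Poisson equation of $\pi$ under the stationary law $x'_\theta$ of $\pi'$. This gives
\begin{equation}
\lambda^{\pi'}(\theta)-\lambda^\pi(\theta)=x'_\theta(s^*)\bigl(W_{M-1}(\theta)-W_M(\theta)\bigr).
\label{eq:difference}
\end{equation}
Both sides vanish at $\theta^*$.

By~\eqref{eq:split} and~\eqref{eq:derivative}, $W_j$ equals $\sum_is_i^*\E\tau_i$ plus a function with gradient $O(1)$. Suppose $\tau^\circ\le c_0y$, with $c_0$ small. Then~\eqref{eq:index}, applied with $\theta^*$, forces all $Y_i$ to vanish. It also forces the delivery order, apart from the order of $M$ and $M-1$. The event $\tau^\circ>c_0y$ has exponentially small probability in $y$, and $s_i^*=O(y)$. Hence~\eqref{eq:wald} and~\eqref{eq:derivative} give
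\[
W_{M-1}-W_M=\frac{(\alpha_M-\alpha_{M-1})z}{\theta_M\theta_{M-1}}+\text{a function with gradient }O(1).
\]
Let $\alpha'$ be the probability that $\pi$ delivers $M$ before $M-1$ from $s^*+\one$. Then $\alpha_M=\theta_M+(1-\theta_M)\alpha'$ and $\alpha_{M-1}=(1-\theta_{M-1})\alpha'$. Thus
\[
\alpha_M-\alpha_{M-1}=\theta_M(1-\alpha')+\theta_{M-1}\alpha'\ge p .
\]
The gradients of $\alpha_j$ are $O(1)$, while $|z(\theta^*)|\le C_3$ and $\partial z/\partial\theta_M=y$. At $\theta^*$, the derivative of $W_{M-1}-W_M$ in $\theta_M$ is therefore at least $py-C$. Fix $y$ so that this is at least one. By~\eqref{eq:difference}, the last coordinate of $v=\nabla\lambda^{\pi'}(\theta^*)-\nabla\lambda^\pi(\theta^*)$ is at least $c_y$.

We have $\lambda^\star\le\min\{\lambda^\pi,\lambda^{\pi'}\}$, and all three agree at $\theta^*$. Taylor's theorem gives
\[
\kappa_\rho(\theta^*)\ge\tfrac\rho2\E|v\cdot\zeta|-C\rho^2\ge\tfrac12c_y\rho-C\rho^2 .
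\]
Since $\lambda^\star$ is Lipschitz, $\kappa_\rho\ge c_0\rho$ on $\mathcal K_{c_2\rho}$ for small $c_2$ and $\rho$.

\proofstep{5}{Volume}
The set $\mathcal K$ meets every segment of Step 3, so Fubini's theorem gives $\vol(\mathcal K_\rho)\ge c_0\rho$. Let $\mathcal C'$ be the cube of half-width $\delta/2$ centered at $\bar\theta$. For small $\rho$, Step 2 gives $\kappa_\rho+C\rho^2\ge0$ on $\mathcal C'$. By~\eqref{eq:average}, the integral of this function over $\mathcal C'$ is at most $C\rho^2$. The function is at least $c_0\rho$ on $\mathcal K_{c_2\rho}\subset\mathcal C'$. Hence $\vol(\mathcal K_{c_2\rho})\le C\rho$, and rescaling $\rho$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th:typ-lower}}

\begin{proof}
Choose the largest $\rho\in\Rad$ with $4\rho^3\ell_TT\le c_1V_T$, and put $m=\lfloor c_1/(\rho^2\ell_T)\rfloor$. For large $T$, we have $\rho=\Theta((V_T/(T\ell_T))^{1/3})$, $\rho\ge T^{-1/2}$, and $1\le m\le T/2$.

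We first find $\bar\nu$ such that
\begin{equation}
\Pr(\bar\nu+\xi\in\mathcal K_{c_2\rho})\ge c_0\min\{1,\rho/\sigma\}.
\label{eq:hit}
\end{equation}
If $\sigma<c_2\rho$, any $\bar\nu\in\mathcal K$ works. Otherwise, the mean of this probability over a uniform $\bar\nu\in\mathcal K_{2\sigma}$ is $\vol(\mathcal K_{c_2\rho})/\vol(\mathcal K_{2\sigma})$. For small $\sigma_0$, Lemma~\ref{lem:corners} gives~\eqref{eq:hit} for some $\bar\nu$, and $\bar\nu+\xi$ always lies in $\D^-$.

Cut the horizon into intervals of length $m$, with a possibly shorter last interval. On the $b$-th interval, let $\bar\mu(t)=\bar\nu+\rho\zeta_b$, with independent sign vectors. The variation is at most $2\rho T/m\le V_T$.

Condition on $\xi$, and suppose that $\nu=\bar\nu+\xi\in\mathcal K_{c_2\rho}$. By Lemmas~\ref{lem:corners} and~\ref{lem:structure}(iii), the function $\lambda_Q$ satisfies $\kappa_\rho(\nu)\ge c_0\rho$ and $\chi_\rho(\nu)\le C/\rho$. For fixed $M$, we have $H\le C\ell_T$. By Lemma~\ref{lem:hidden}, each full interval contributes expected gaps of at least
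\[
c_0m\rho-C\ell_T^2-C\sqrt{\ell_T/\rho}.
\]
Here $m\rho=\Theta(1/(\rho\ell_T))$, and $1/\rho$ grows polynomially in $T$. The first term thus dominates the other two, as well as the boundary cost in~\eqref{eq:gapregret}. The regret averaged over the signs is therefore at least $c_0\rho T$.

For all other $\xi$, the regret is nonnegative. By~\eqref{eq:hit}, its overall mean is at least
\[
c_0T\rho\min\{1,\rho/\sigma\}\ge c_0\Phi_\sigma/\ell_T .
\]
The signs are independent of $\xi$, so some fixed choice of signs attains this bound.
\end{proof}

\subsection{Proof of Theorem~\ref{th:typ-upper}}

\begin{proof}
The greedy profile of $\bar\mu+\xi$ has the same blocks as that of $\bar\mu$, with anchors $\bar\mu(t_b)+\xi$. By~\eqref{eq:N}, $N\le3V_T^{2/3}T^{1/3}\le3\Phi_\sigma$. For every $\xi$, the Lipschitz bound gives
\[
\Gamma\le CM^2\sum_b\sqrt{n_b}\le CM^2\sqrt{NT}\le CM^2V_T^{1/3}T^{2/3}.
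\]
If $\sigma>0$, apply Theorem~\ref{th:mdp}(d) to $\lambda_Q$ at each anchor, and average using~\eqref{eq:average}. This gives
\[
\E_\xi\Gamma\le CN\bigl(M^3\ell_T/\sigma+H\ell_T^4\bigr).
\]
Hence $\E_\xi\Gamma=\widetilde O(M^4\Phi_\sigma)$. Theorem~\ref{th:upper} completes the proof.
\end{proof}

\end{document}
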